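\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Fco}{\mathcal{F}_{\mathrm{co}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title[Efficiency Rates for Evolutionarily Stable Preferences]{Efficiency Rates for Evolutionarily Stable Preferences in Multi-population Games}
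\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Evolution of preferences, multi-mutation stability, Pareto efficiency, coalitions, jointly controlled lotteries}

\begin{abstract}
We study observable preferences in finite games played by $n$ separate populations.
For material payoffs in $[0,1]$, the largest efficiency loss compatible with stability against $m$ mutant types per population is $\Theta(1/m)$ when $n=2$, and $e^{-\Theta(m)}$ for each fixed $n\geq 3$.
This settles two issues left open by Tu and Juang: infinite-order stability implies cooperative Pareto efficiency without any assumption of rational payoffs or probabilities, and no finite order implies infinite-order stability.
We also give a necessary and a sufficient coalitional condition for infinite-order stability. Outside a null set of games, they characterize the infinite-order stable pure outcomes.
\end{abstract}
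\maketitle

\section{Introduction}

Preferences guide behavior, while material success decides which preferences spread.
The \emph{indirect evolutionary approach} of \citet{GY} is built on this distinction.
One of its central findings is that observable preferences can be stable only if they produce efficient play \citep{DEY,TJ24}.
Otherwise, mutants who recognize one another can profit from a ``secret handshake'' in the sense of \citet{Robson}.

How much efficiency is needed depends on how many kinds of mutants can enter together.\footnote{%
Polymorphic groups of mutant preferences also appear in \citet{HK} and \citet{HM}.
For multiple mutations of strategies, see \citet{GRS}.}
\citet{TJ} measure this by the \emph{order} of stability.
For an $n$-player game played within one population, they show that stability of order $n+1$ places payoffs on the cooperative Pareto frontier and implies stability of all orders.
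For $n$ separate populations, less is known.
They obtain cooperative efficiency only from infinite-order stability, and only if $n=2$ or if payoffs and mixing probabilities are rational numbers.
They leave open whether a finite order of stability implies all higher orders in this setting.
This leads to the following question:
\emph{How close to efficiency must $n$ populations be in order to resist $m$ mutant types each, and what more is needed to resist any number of types?}

Our main result gives the rate at which stability forces efficiency.
Normalize material payoffs to $[0,1]$, and measure the efficiency loss by the most that a correlated strategy could add to one player's payoff without harming anyone.
With two populations, the worst-case loss under $m$th-order stability lies between $1/(4m+4)$ and $1/m$.
With any fixed number $n\geq3$ of populations, it is $e^{-\Theta(m)}$.
Since the worst-case loss tends to zero, the restriction to rational numbers can be dropped.
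Since it never equals zero, no finite order is enough.
We also exhibit a single three-player game in which every finite order occurs as the exact order of stability of some configuration.

Efficiency concerns only the coalition of all players.
For smaller coalitions, \citet{TJ} give sufficient conditions for stability under which every deviation lowers the coalition's total payoff.
We show that what matters is whether gains and losses can be traded among coalitions that form with comparable probabilities.
This yields a stronger necessary condition and a weaker sufficient condition for infinite-order stability.
The two do not always agree, but outside a null set of games they select the same pure outcomes.

The proofs treat the mutants' types as inputs to a jointly controlled lottery \citep{AM}.
\citet{TJ} add type indices modulo an integer, which produces rational probabilities.
One cannot simply extend this to all real probabilities: with finitely many inputs, a lottery whose result is independent of each single input has algebraic probabilities \citep{KW}.
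We therefore keep the lottery exact for all populations but one, and let that population bear a small error.
The contrast between two and three populations is related to a phenomenon found by \citet{Simons}: the marginal distributions determine the expectation of a sum of two random variables, but not of three.
The halving step of our construction is inspired by the geometric example of \citet[Example~2.6]{PRWW}.

Section~\ref{sec:basic} sets out the model.
Section~\ref{sec:finite} treats stability of finite order, and Section~\ref{sec:infinite} treats stability of infinite order.
Section~\ref{sec:conclusion} discusses what remains open.
Appendices~\ref{app:fitness} and~\ref{app:lotteries} develop the tools, and Appendix~\ref{app:proofs} proves the results stated in the text.

\section{Basic Notions and Notation}\label{sec:basic}

We work in the multi-population model of \citet[Section~4]{TJ}.

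\subsection*{Games, Types, and Configurations}

Let $N=\{1,\dots,n\}$ with $n\geq2$.
Player~$i$ has a finite action set $A_i$.
The material payoff function $\pi\colon\prod_i A_i\to\R^n$ is extended by expectation to mixed-strategy profiles and correlated strategies.
The \emph{cooperative payoff region} $\Fco$ is the convex hull of the pure-payoff profiles.
Its Pareto frontier $P(\Fco)$ consists of those $u\in\Fco$ for which no other $u'\in\Fco$ satisfies $u'\geq u$.
Vector inequalities are coordinatewise, and a \emph{coalition} is a nonempty subset of $N$.

A \emph{type} is a von Neumann--Morgenstern utility function on $\prod_iA_i$.
Constant functions are called \emph{indifferent} types, and different constants count as different types.
Population~$i$ is a finitely supported distribution $\mu_i$ of types, called \emph{incumbents}.
In each match one individual is drawn independently from each population, and all types are observed.
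We write $\mu$ for the product distribution and $\mu(\theta_{-S})=\prod_{j\notin S}\mu_j(\theta_j)$.

A \emph{configuration} $(\mu,b)$ assigns to each $\theta\in\spt\mu$ a Nash equilibrium $b(\theta)$ of the game with utilities $\theta_1,\dots,\theta_n$.
It is \emph{monomorphic} if each population has one type.
It has the \emph{pure outcome} $a^*$ if $b(\theta)=a^*$ for all $\theta\in\spt\mu$.

\subsection*{Invasions and Orders of Stability}

Suppose that mutants enter the populations in a nonempty set $J\subseteq N$.
For $i\in J$, let $\upsilon_i$ be a finitely supported distribution of types outside $\spt\mu_i$, and let population~$i$ become $(1-\varepsilon_i)\mu_i+\varepsilon_i\upsilon_i$.
Put $\varepsilon_i=0$ for $i\notin J$.
A \emph{focal equilibrium} $\wt b$ assigns a Nash equilibrium to every post-entry match and agrees with $b$ on matches of incumbents.
The \emph{average fitness} $\varPi_{\theta_i}$ of a type in population~$i$ is its expected material payoff under $\wt b$ against the post-entry populations.

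\begin{Def}\label{def:stable}
The pair $(\upsilon,\wt b)$ is an \emph{invasion} if there is a sequence of share vectors $\varepsilon\in(0,1)^J$ tending to zero, at each of which
\begin{enumerate}[label=(I\arabic*)]
\item no mutant type has a strictly lower average fitness than all incumbents of its population, and\label{I1}
\item in some population, two types have different average fitnesses.\label{I2}
\end{enumerate}
Its \emph{order} is $\max_{i\in J}|\spt\upsilon_i|$.
A configuration is \emph{stable of order $m$} if it has no invasion of order at most $m$.
It is \emph{infinite-order stable} if it has no invasion at all.\footnote{%
This restates Definition~4.2 of \citet{TJ}, which asks that \ref{I1} or \ref{I2} fail at every sufficiently small share vector.
As in the proof of their Theorem~4.10, the way in which this happens may depend on the share vector.
By their Lemma~4.4, it does not matter whether the order is ``exactly $m$'' or ``at most $m$.''}
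\end{Def}

A pure profile is said to have one of these properties if it is the outcome of a configuration that has it.
Call a configuration \emph{flat} if $\pi(b(\theta))$ is the same vector for all $\theta\in\spt\mu$, and denote this \emph{fitness vector} by $\pi^*$.
We use the following known result, which is Proposition~4.6 of \citet{TJ} and goes back to \citet[Theorem~3.8]{TJ24}.

\begin{prop}\label{prop:flat}
A configuration that is stable of order $1$ is flat.
\end{prop}

\section{Stability of Finite Order}\label{sec:finite}

\subsection*{The Efficiency Loss}

To compare orders of stability, we need a numerical measure of inefficiency.

\begin{Def}
The \emph{efficiency loss} of a flat configuration is
\[
\ell(\mu,b)=\max\{\,u_i-\pi_i^* \mid i\in N,\ u\in\Fco,\ u\geq\pi^*\,\}.
\]
Let $L_n(m)$ be the supremum of $\ell(\mu,b)$ over all finite $n$-player games with material payoffs in $[0,1]$ and all their configurations that are stable of order $m$.
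\end{Def}

The loss is zero exactly when $\pi^*\in P(\Fco)$.
The next example shows why a positive loss may be hard for mutants to exploit.

\begin{example}\label{ex:prize}
Let $0<\alpha\leq\beta\leq1$.
In the $n$-player game $\Gamma_n(\alpha,\beta)$, each player has the actions $a_0,a_1,a_2$.
The three \emph{diagonal} profiles pay
\begin{gather*}
\pi(a_0,\dots,a_0)=(3,3,\dots,3),\qquad \pi(a_1,\dots,a_1)=(4,2,\dots,2),\\
\pi(a_2,\dots,a_2)=(3-\alpha,3+\beta,\dots,3+\beta),
\end{gather*}
and every other pure profile pays zero to all.
Consider the monomorphic configuration in which $a_0$ is strictly dominant for every incumbent.
Playing the second and third diagonal profiles with odds $\beta:1$ leaves players $2,\dots,n$ at payoff $3$ and gives player~$1$ the gain
\begin{equation}\label{eq:prizegain}
\frac{\beta-\alpha}{1+\beta}.
\end{equation}
When $\beta$ is small, the other players accept $(a_1,\dots,a_1)$ only if it is rare.
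Yet every mutant type of player~$1$ that takes part must sometimes obtain it.
Mixed strategies cause miscoordination, so the rare event has to be generated by the random matching of many types.
\end{example}

\subsection*{Efficiency Results}

The following theorem is the main result of the paper.
Its bounds do not depend on the numbers of actions or of incumbent types.

\begin{thm}\label{thm:rate}
The following bounds hold for all integers $m\geq1$.
\begin{enumerate}[label=\upshape(\roman*)]
\item For two populations,
\[
\frac1{4(m+1)}\leq L_2(m)\leq\frac1m.
\]
\item For each $n\geq3$, there is a positive integer $C$, depending only on $n$, such that
\[
\frac{n^{-nm/2}}{48\,n^2m^{n+1}}\leq L_n(m)\leq 16\,C\cdot2^{-m/(2C^2)}.
\]
In particular, $L_n(m)=e^{-\Theta(m)}$ as $m\to\infty$ with $n$ fixed.
\end{enumerate}
\end{thm}

Both lower bounds come from Example~\ref{ex:prize}.
The exponential upper bound rests on the fact that mutants may fall back on incumbent behavior in most of their matches.
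Each type then needs only the right \emph{proportions} of the profitable profiles.
With three populations, an error in these proportions can be halved by adding a bounded number of new types.
For instance, in $\Gamma_n(\frac1{2r},\frac1r)$ the profile $(a_0,\dots,a_0)$ is stable of order $r$ when $n=2$, but can be invaded by $O(\log r)$ types per population when $n=3$.

Letting $m$ grow removes both assumptions about rational numbers from Theorem~4.5(ii) of \citet{TJ}.

\begin{cor}\label{cor:frontier}
In every finite game, an infinite-order stable configuration satisfies $\pi(b(\theta))\in P(\Fco)$ for all $\theta\in\spt\mu$.
\end{cor}

The lower bounds show that their Theorem~3.14, by which order $n+1$ suffices in a single population, has no multi-population counterpart.

\begin{cor}\label{cor:nocollapse}
For every $n\geq2$ and $m\geq1$, some $n$-player game with three actions per player has a pure profile that is stable of order $m$ but not infinite-order stable.
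\end{cor}

\section{Stability of Infinite Order}\label{sec:infinite}

\subsection*{Coalitions and Plans}

Suppose that the mutant shares are $\varepsilon_i=\tau^{w_i}$, where $w_i>0$ and $\tau\to0$.
All members of a coalition $S$ are then mutants with probability $\tau^{w(S)}$, where $w(S)=\sum_{i\in S}w_i$.
This suggests grouping together the coalitions with a common value of $w(S)$.

\begin{Def}
A nonempty family $\cS$ of coalitions is \emph{level} if there are $w_1,\dots,w_n>0$ such that $w(S)=1$ for all $S\in\cS$.
\end{Def}

The coalitions of any given size form a level family.
So does $\{\{1,2\},\{2,3,4\}\}$.
No member of a level family properly contains another.
In particular, $\{N\}$ is the only level family containing $N$, and a singleton in a level family is disjoint from all other members.

Fix a flat configuration.
For a coalition $S$ and incumbent types $\theta_{-S}$ of the other players, let
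\[
V(S,\theta_{-S})=\conv\{\,\pi(\sigma)-\pi^* \mid \text{$\sigma_j$ is a best reply of $\theta_j$ to $\sigma_{-j}$ for every $j\notin S$}\,\},
\]
where $\sigma$ ranges over mixed-strategy profiles.
This subset of $\R^n$ contains $0$ by flatness.
For $S=N$ it equals $\Fco-\pi^*$.

\begin{Def}\label{def:protected}
A \emph{plan} consists of a level family $\cS$ and a vector $y(S,\theta_{-S})\in V(S,\theta_{-S})$ for each $S\in\cS$ and each incumbent profile $\theta_{-S}$.
Its \emph{gain} is the vector $g$ with
\[
g_i=\sum_{S\in\cS:\ i\in S}\ \sum_{\theta_{-S}}y_i(S,\theta_{-S}).
\]
A configuration is \emph{weakly protected} if it is flat and every plan with $g\geq0$ has $g=0$.
It is \emph{strictly protected} if it is flat and every plan with $g\geq0$ has all its vectors $y(S,\theta_{-S})$ equal to zero.
\end{Def}

Neither condition refers to mutant types or their shares.
Each involves only finitely many convex sets, determined by the game and the incumbents' preferences.

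\subsection*{Stability Results}

Infinite-order stability lies between these two conditions, also for polymorphic configurations and mixed play.

\begin{thm}\label{thm:criterion}
In every finite game,
\begin{enumerate}[label=\upshape(\roman*)]
\item an infinite-order stable configuration is weakly protected;
\item a strictly protected configuration is infinite-order stable.
\end{enumerate}
\end{thm}

For the family $\{N\}$, both conditions say that $\pi^*\in P(\Fco)$.
Part~(i) therefore strengthens Corollary~\ref{cor:frontier}.
Applying part~(ii) to incumbents with dominant actions gives a test in terms of material payoffs alone.

\begin{cor}\label{cor:weights}
Let $a^*$ be a pure profile with $\pi(a^*)\in P(\Fco)$.
Suppose that for each level family $\cS\neq\{N\}$ there are $\lambda_1,\dots,\lambda_n\geq0$ such that
\[
\sum_{i\in S}\lambda_i\pi_i(a_S,a^*_{-S})<\sum_{i\in S}\lambda_i\pi_i(a^*)
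\quad\text{for all $S\in\cS$ and all $a_S\neq a_S^*$.}
\]
Then $a^*$ is infinite-order stable.
\end{cor}

With all weights equal to $1$, these inequalities define a strict $(n-1)$-union equilibrium, and we recover Theorems~4.10 and~4.12(ii) of \citet{TJ}.
The following variant of their Example~4.8 shows what the weights add.

\begin{example}
Three players, indexed modulo $3$, each choose $0$ or $1$.
The profile $(0,0,0)$ pays $1$ to all, and $(1,1,1)$ pays $0$ to all.
In any other profile, exactly one player $i$ chooses $0$ while $i+1$ chooses $1$.
That player receives $1+k_i$, where $k_i>0$, and the others receive $0$.
The profile $(0,0,0)$ is a strict $(n-1)$-union equilibrium only if every $k_i<1$.
Its actual threshold for infinite-order stability is $k_1k_2k_3=1$.

If $k_1k_2k_3<1$, there are positive weights with $\lambda_ik_i<\lambda_{i+1}$ for all $i$, and these satisfy the inequalities of Corollary~\ref{cor:weights}.
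A Pareto improvement on $(1,1,1)\in\Fco$ would require $\sum_i1/(1+k_i)\leq1$.
This fails because the two smallest $k_i$ have product below $1$.
Hence $(0,0,0)$ is infinite-order stable.

If $k_1k_2k_3>1$, choose $c_i\in(0,1)$ with $c_ik_i>c_{i-1}$ for all $i$.
Whatever the third player does, the pair $\{i,i+1\}$ can change its members' payoffs by $(k_i,-1)$.
Scaling these deviations by $c_i$ gives a plan with $g_i=c_ik_i-c_{i-1}>0$.
So no configuration with outcome $(0,0,0)$ is infinite-order stable.
\end{example}

In this example the two conditions leave only a boundary undecided.
For pure outcomes, this is true in general.

\begin{thm}\label{thm:generic}
Fix the action sets.
There is a closed set of material payoff functions, of Lebesgue measure zero, outside which the following holds:
a pure profile is infinite-order stable if and only if it is the outcome of a strictly protected monomorphic configuration.
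\end{thm}

\subsection*{A Game with Every Order of Stability}

Corollary~\ref{cor:nocollapse} leaves open the possibility that each game has its own finite order beyond which no further configuration is destabilized.
One might also hope to reverse an implication in Theorem~\ref{thm:criterion}.
A single game rules out both.

\begin{example}\label{ex:fixed}
Player~$3$ chooses $z\in\{-1,0,1\}$.
If $z\neq0$, all three players receive zero.
If $z=0$, the payoffs are as follows, with player~$1$ choosing the row.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{r|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{a_0}&\multicolumn{1}{c}{a_1}&\multicolumn{1}{c}{a_2}\\ \cline{2-4}
a_0&3,3,1&0,0,0&0,0,0\\ \cline{2-4}
a_1&0,0,0&4,2,0&0,0,0\\ \cline{2-4}
a_2&0,0,0&0,0,0&3,3,0\\ \cline{2-4}
a_3&0,0,0&0,0,0&2,4,0\\ \cline{2-4}
\end{array}
\]
For $t\in(0,1]$, define a monomorphic configuration $(\mu^t,b^t)$ with outcome $(a_0,a_0,0)$.
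The action $a_0$ is strictly dominant for the incumbents of populations $1$ and $2$.
The incumbent of population~$3$ has utility $-tz$ if player~$1$ chooses $a_2$, utility $(1-t)z$ if player~$1$ chooses $a_3$, and utility $0$ otherwise.
\end{example}

\begin{thm}\label{thm:fixed}
The configuration $(\mu^t,b^t)$ of Example~\ref{ex:fixed} has the following properties.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $t=1/m$ for a positive integer $m$, it is stable of order $m$ but not of order $m+1$.
\item If $t$ is rational, it is not infinite-order stable. If $t$ is transcendental, it is infinite-order stable.
\item For every $t\in(0,1]$, it is weakly but not strictly protected.
\end{enumerate}
\end{thm}

\begin{Rem}
By part~(ii), the set of $t$ giving infinite-order stability and its complement are both dense in $(0,1]$.
Hence, already for three populations, no semialgebraic condition on payoffs and preferences characterizes the infinite-order stable monomorphic configurations.
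Since both conditions of Definition~\ref{def:protected} are semialgebraic, some gap in a result like Theorem~\ref{thm:criterion} is unavoidable.
\end{Rem}

\section{Conclusion}\label{sec:conclusion}

Under multi-population matching with observable preferences, cooperative efficiency is guaranteed in the limit of high orders of stability, but at no finite order.
The worst-case loss decays like $1/m$ with two populations and exponentially with any fixed larger number.
Infinite-order stability also depends on what level families of coalitions can achieve against the incumbents' best replies.

Two questions remain.
The constants in the exponents of Theorem~\ref{thm:rate}(ii) are far apart, and we have not determined their true dependence on $n$.
In addition, the equivalence in Theorem~\ref{thm:generic} covers only pure outcomes.
For mixed outcomes we have the two implications of Theorem~\ref{thm:criterion}, but no generic equivalence.

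\appendix

\section{Fitness Comparisons}\label{app:fitness}

A \emph{signal} is a random variable with finitely many values, each of positive probability.
Events associated with signals $\xi_1,\dots,\xi_n$ are always determined by them.
The first lemma is the secret-handshake argument in the form that we need.

\begin{lem}\label{lem:handshake}
Let $(\mu,b)$ be flat.
Let $\xi_1,\dots,\xi_n$ be independent signals with at most $m$ values each, let $B_1,\dots,B_K$ be disjoint events, and let $a^1,\dots,a^K$ be action profiles.
Suppose that the functions
\[
D_i=\sum_{k=1}^K\Pr(B_k\mid\xi_i)\bigl(\pi_i(a^k)-\pi_i^*\bigr),\qquad i\in N,
\]
are nonnegative and not all identically zero.
Then $(\mu,b)$ is not stable of order $m$.
\end{lem}

\begin{proof}
Introduce into population~$i$ one indifferent type for each value of $\xi_i$, with the distribution of $\xi_i$.
If all $n$ players are mutants and $B_k$ occurs, let them play $a^k$.
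In every other match, replace each mutant by a fixed incumbent of its population and play as $b$ prescribes.
This is a focal equilibrium.
Incumbents of population~$i$ earn $\pi_i^*$, and its mutants earn $\pi_i^*+D_i\prod_{j\neq i}\varepsilon_j$.
So \ref{I1} and \ref{I2} hold for all shares.
\end{proof}

The second lemma extracts the leading terms from an arbitrary invasion of a flat configuration.
For a coalition $S\subseteq J$, draw $\wh\theta_i$ independently from $\upsilon_i$ for $i\in S$ and from $\mu_i$ for $i\notin S$, and put
\[
Z^S=\pi\bigl(\wt b(\wh\theta)\bigr)-\pi^*.
\]

\begin{lem}\label{lem:leading}
Let $(\upsilon,\wt b)$ be an invasion of a flat configuration.
Each of the following statements holds for some level family $\cS$ of subsets of $J$ and some numbers $\gamma_S\in(0,1]$, $S\in\cS$.
\begin{enumerate}[label=\upshape(\alph*)]
\item $Z^S\not\equiv0$ for all $S\in\cS$, and for every $i\in J$ and $\wt\theta_i\in\spt\upsilon_i$,
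\[
\sum_{S\in\cS:\ i\in S}\gamma_S\,\E[Z_i^S\mid\wh\theta_i=\wt\theta_i]\geq0.
\]
\item $\E[Z^S\mid\wh\theta_{-S}]\not\equiv0$ for all $S\in\cS$, and $\sum_{S\in\cS:\ i\in S}\gamma_S\,\E[Z_i^S]\geq0$ for every $i\in J$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $q_S=\prod_{i\in S}\varepsilon_i\prod_{i\notin S}(1-\varepsilon_i)$.
For a mutant $\wt\theta_i$ and an incumbent $\theta_i$, flatness gives
\begin{align}
\varepsilon_i(\varPi_{\wt\theta_i}-\pi_i^*)&=\sum_{S\ni i}q_S\,\E[Z_i^S\mid\wh\theta_i=\wt\theta_i],\label{eq:mut}\\
(1-\varepsilon_i)(\varPi_{\theta_i}-\pi_i^*)&=\sum_{S\not\ni i}q_S\,\E[Z_i^S\mid\wh\theta_i=\theta_i],\label{eq:inc}
\end{align}
where $S$ ranges over coalitions contained in $J$.
Let $\mathcal A$ be the family of all such coalitions with the nonvanishing property stated in (a), respectively (b).
In both cases, the terms with $S\notin\mathcal A$ vanish in \eqref{eq:inc}.
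They vanish in \eqref{eq:mut} in case (a), and in its average over $\upsilon_i$ in case (b).

If $\mathcal A$ were empty, all incumbents of population~$i$ would earn $\pi_i^*$, and its mutants would earn $\pi_i^*$ on average.
By \ref{I1} every mutant would then earn $\pi_i^*$, contrary to \ref{I2}.
So $\mathcal A\neq\varnothing$, and we put $q=\max_{S\in\mathcal A}q_S$.
Pass to a subsequence of the share vectors along which $q_S/q$ converges to some $\gamma_S\in[0,1]$ for each $S\in\mathcal A$.
The family $\cS=\{S\in\mathcal A\mid\gamma_S>0\}$ is nonempty.

By \eqref{eq:inc}, every incumbent earns $\pi_i^*+O(q)$.
Hence \ref{I1} gives $\varPi_{\wt\theta_i}-\pi_i^*\geq-O(q)$.
Divide \eqref{eq:mut}, or its average in case (b), by $q$.
The left side is at least $-O(\varepsilon_i)$, so the asserted inequalities follow in the limit.

It remains to show that $\cS$ is level.
For $i\in J$, put $\omega_i=\log((1-\varepsilon_i)/\varepsilon_i)$, which tends to $+\infty$.
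For $S,T\in\cS$, the difference $\omega(S)-\omega(T)=\log(q_T/q_S)$ is bounded.
Thus $\omega$ stays within bounded distance of the linear subspace
$\{w\in\R^J\mid w(S)=w(T)\text{ for all }S,T\in\cS\}$.
Far enough along the sequence, its orthogonal projection onto this subspace has positive coordinates.
Rescale this projection, and give weight $1$ to the populations outside $J$.
\end{proof}

\section{Lotteries among Mutant Types}\label{app:lotteries}

\subsection*{An Exponentially Accurate Lottery for Three Populations}

In the next lemma the events need not cover the sample space.
The uncovered part corresponds to matches in which mutants behave as incumbents.

\begin{lem}\label{lem:gadget}
For each integer $K\geq2$ there is a positive integer $C$ with the following property.
For all $c_1,\dots,c_K>0$ and every integer $M\geq1$, there are independent signals $\xi_1,\xi_2,\xi_3$ with at most $2C^2(M+2)$ values each, disjoint events $B_1,\dots,B_K$, and positive functions $H_i=H_i(\xi_i)$ such that, for every $k$,
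\[
\Pr(B_k\mid\xi_i)=c_kH_i\quad(i=1,2),\qquad
c_kH_3\leq\Pr(B_k\mid\xi_3)\leq(1+C2^{1-M})\,c_kH_3.
\]
\end{lem}

\begin{proof}
Choose a positive integer $\Lambda$, depending only on $K$, with
\[
(1+1/\Lambda)^K-1<\frac{1}{(K-1)^2(2K-1)},
\]
and put
\[
C=K^2(\Lambda+1)^K,\qquad
\rho=\frac{\Lambda^K}{(K-1)(2K-1)(1-2^{-M})},\qquad
h=\frac{(K-1)\Lambda^K+\rho}{(\Lambda+1)^K}.
\]
The choice of $\Lambda$ ensures that $h>K-1$.

We build disjoint finite sets $X$ and $Y$ whose elements have positive weights $p(\cdot)$.
Some triples in $X\times X\times Y$ receive one label from $\{1,\dots,K\}$, symmetrically in the first two coordinates.
The \emph{mass} of a triple $(x,x',y)$ with label $k$ is $p(x)p(x')p(y)/c_k$.
For $x\in X$, let $\deg_k(x)$ be the total mass of the triples with label $k$ and first coordinate $x$.
For $y\in Y$, define $\deg_k(y)$ in the same way using the third coordinate.
Each element is given a positive \emph{target}, and our aim is to make all its $K$ degrees equal to the target.

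\smallskip\noindent
\textbf{Step 1: A first approximation.}
Put elements $o_1,\dots,o_K$ into $X$, with $p(o_l)=c_l$ and target $\Lambda^K$.
For each $u\in\{0,\dots,\Lambda\}^K$, put $x_u$ into $X$ with weight $\prod_kc_k^{u_k}$ and target $h$, and put $y_u$ into $Y$ with weight $\prod_kc_k^{-u_k}$ and target $2h$.
Let $e_k$ be the $k$th unit vector.
For all $k\neq l$ and $u\in\{0,\dots,\Lambda-1\}^K$, give label $k$ to
\[
(o_l,x_{u+e_k},y_{u+e_l})\quad\text{and}\quad(x_{u+e_k},o_l,y_{u+e_l}).
\]
These triples are distinct and have mass $1$.
Thus $\deg_k(o_l)=\Lambda^K$ for $k\neq l$, while $\deg_l(o_l)=0$ for now.
Also $\deg_k(x_u)\leq K-1$ and $\deg_k(y_u)\leq2(K-1)$.
Summed over $u$, these degrees equal $(K-1)\Lambda^K$ and $2(K-1)\Lambda^K$, respectively.

Call $(s,k)$ a \emph{deficit of size $d$} if $s\notin\{o_1,\dots,o_K\}$ and $\deg_k(s)$ falls short of the target of $s$ by $d>0$.
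Every $(x_u,k)$ and $(y_u,k)$ is a deficit of size at most $2h$.
For each label, the sizes total $\rho$ in $X$ and $2\rho$ in $Y$.

\smallskip\noindent
\textbf{Step 2: Moving all deficits into $X$.}
For each deficit $(y_u,k)$, of size $d$, add a new element $x$ to $X$ with target $d$.
Give label $k$ to $(x,x,y_u)$, and choose $p(x)$ so that this triple has mass $d$.
This removes the deficit and creates the $K-1$ deficits $(x,l)$, $l\neq k$, each of size $d$.
There are now exactly $C$ deficits, all in $X$ and of size at most $2h$.
For each label, their sizes total $(2K-1)\rho$.

\smallskip\noindent
\textbf{Step 3: Halving the deficits.}
Perform the following round $M$ times.
For each deficit $(s,k)$ present at the start of the round, of size $d$, add a new $y$ to $Y$ with target $d$ and a new $x$ to $X$ with target $d/2$.
Choose their weights so that
\[
p(s)^2p(y)=c_kd\quad\text{and}\quad p(x)p(y)=d/2.
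\]
Give label $k$ to $(s,s,y)$, which has mass $d$.
For each $l\neq k$, give label $l$ to $(x,o_l,y)$ and $(o_l,x,y)$, which have mass $d/2$ each.
Then $y$ meets its target in every label, and the deficit $(s,k)$ is replaced by the single deficit $(x,k)$ of size $d/2$.
Moreover, $\deg_l(o_l)$ rises by $d/2$ for each $l\neq k$.

After $M$ rounds, for every $l$,
\[
\deg_l(o_l)=(K-1)(2K-1)\rho\,(2^{-1}+\dots+2^{-M})=\Lambda^K.
\]
So all targets are met exactly, except for $C$ deficits $(s_j,k_j)$ in $X$ with sizes $d_j\leq2h\cdot2^{-M}$.
The sets have sizes
\[
|X|=K+(K+1)(\Lambda+1)^K+CM\quad\text{and}\quad|Y|=(\Lambda+1)^K+CM,
\]
both at most $C(M+2)$.

\smallskip\noindent
\textbf{Step 4: Passing the remaining error to elements with large targets.}
Let $y_0$ denote $y_u$ for $u=0$.
For $j=1,\dots,C$, choose $z_j>0$ with $p(s_j)^2p(y_0)z_j^{-2}=c_{k_j}d_j$, and put $z_{-j}=1/z_j$.
Take $2C$ disjoint copies of the whole structure, indexed by $\tau\in\{\pm1,\dots,\pm C\}$, and write $s^\tau$ for the copy of $s$.
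In copy $\tau$, multiply the weights in $X$ by $z_\tau$ and those in $Y$ by $z_\tau^{-2}$.
This changes no mass.
For every $j$ and $\tau$, give label $k_j$ to
\[
(s_j^{\tau},\,s_j^{-\tau},\,y_0^{j}).
\]
These triples are new and distinct, they preserve symmetry, and each has mass $d_j$.
They remove all deficits.
Their only other effect is to raise $\deg_{k_j}(y_0^j)$ above its target $2h$ by $2Cd_j\leq C2^{1-M}\cdot2h$.

\smallskip
Now let $X$ and $Y$ denote the unions of the copies, with total weights $p(X)$ and $p(Y)$.
Draw $\xi_1,\xi_2\in X$ and $\xi_3\in Y$ independently, with probabilities proportional to the weights.
Let $B_k$ be the event that $(\xi_1,\xi_2,\xi_3)$ has label $k$.
For $i=1,2$,
\[
\Pr(B_k\mid\xi_i=x)=\frac{c_k\deg_k(x)}{p(x)\,p(X)\,p(Y)},\qquad
\Pr(B_k\mid\xi_3=y)=\frac{c_k\deg_k(y)}{p(y)\,p(X)^2}.
\]
Define $H_i$ as the target divided by the corresponding denominator.
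\end{proof}

\subsection*{Limits on Small Lotteries}

Let $0<\alpha\leq\beta$.
An \emph{$(\alpha,\beta)$-schedule of order $m$} consists of independent signals $\xi_1,\dots,\xi_n$ with at most $m$ values each and disjoint events $B_1,B_2$, not both empty, such that
\begin{equation}\label{eq:schedule}
\Pr(B_1\mid\xi_1)\geq\alpha\Pr(B_2\mid\xi_1),\qquad
\Pr(B_1\mid\xi_j)\leq\beta\Pr(B_2\mid\xi_j)\quad(j\geq2).
\end{equation}
Taking expectations shows that both events have positive probability and that
\begin{equation}\label{eq:ratio}
\alpha\leq\Pr(B_1)/\Pr(B_2)\leq\beta.
\end{equation}

We use the conformal decomposition theorem of \citet{Rock}.
A nonzero vector of a linear subspace of $\R^d$ is \emph{elementary} if its support is inclusion-minimal among the nonzero vectors of the subspace.
The theorem states that every nonzero vector $x$ of the subspace is a finite sum of elementary vectors that \emph{conform} to $x$: each of their nonzero coordinates has the same sign as the corresponding coordinate of $x$.

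\begin{lem}\label{lem:noschedule}
There is no $(\alpha,\beta)$-schedule of order $m$ in either of the following cases:
\begin{enumerate}[label=\upshape(\alph*)]
\item $n=2$ and $\beta=1/m$;
\item $\beta=1/(3m^n)$ and $\alpha=(1-\eta)\beta$, where $\eta=n^{-nm/2}/(2n^2m)$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that a schedule exists.

(a) Among the values of $\xi_1$ that occur in $B_1\cup B_2$, let $s$ be a most probable one.
By the first inequality in \eqref{eq:schedule}, there is $s'$ with $(s,s')\in B_1$.
The second inequality then gives the contradiction
\[
\Pr(\xi_1=s)\leq\Pr(B_1\mid\xi_2=s')\leq\beta\Pr(B_2\mid\xi_2=s')\leq\frac{m-1}{m}\Pr(\xi_1=s).
\]

(b) Let $Q_k$ be the distribution of $\xi=(\xi_1,\dots,\xi_n)$ conditional on $B_k$.
By \eqref{eq:schedule} and \eqref{eq:ratio}, the first marginal of $Q_1$ is pointwise at least $1-\eta$ times that of $Q_2$.
For every other marginal, the same holds with $Q_1$ and $Q_2$ interchanged.
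So corresponding marginals are within $\ell^1$-distance $2\eta$.
Let $W$ be the zero-one matrix that maps a signed measure on signal profiles to the list of its $n$ marginals.
It has at most $nm$ rows and has $n$ ones in each column.
The vector $z=Q_1-Q_2$ satisfies $\|z\|_1=2$ and $\|Wz\|_1\leq2n\eta$.

Write $(z,Wz)$ as a sum of conforming elementary vectors $(\zeta,W\zeta)$ of the kernel of $[\,W\ \ {-I}\,]$.
By Cramer's rule, each of them is proportional to an integer vector with at most $nm+1$ nonzero entries, each equal up to sign to a minor of this matrix.
By Hadamard's inequality, these minors have absolute value at most $n^{nm/2}$.
Hence
\[
\|\zeta\|_1\leq nm\,n^{nm/2}\,\|W\zeta\|_1\quad\text{whenever }W\zeta\neq0.
\]
By conformity, the norms $\|\zeta\|_1$ add up to $\|z\|_1$, and the norms $\|W\zeta\|_1$ add up to $\|Wz\|_1$.
The summands $\zeta$ with $W\zeta\neq0$ therefore have total norm at most $nm\,n^{nm/2}\cdot2n\eta=1$.
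The others add up to $Q_1'-Q_2'$, where $0\leq Q_k'\leq Q_k$, and where $Q_1'$ and $Q_2'$ have identical marginals and a common total mass of at least $1/2$.
Normalizing gives probability distributions $R_k\leq2Q_k$ with identical marginals.

By independence, $s\mapsto\log\Pr(\xi=s)$ is a sum of functions of single coordinates.
So it has the same mean under $R_1$ and $R_2$.
On the support of $R_1$ we have $\Pr(\xi=s)\leq\Pr(B_1)$.
On the support of $R_2$ we have $\Pr(\xi=s)\geq\Pr(B_2)R_2(s)/2$.
Since the entropy of $R_2$ is at most $\log m^n$,
\[
\log\Pr(B_1)\geq\log\frac{\Pr(B_2)}2+\sum_sR_2(s)\log R_2(s)\geq\log\frac{\Pr(B_2)}{2m^n}.
\]
This contradicts \eqref{eq:ratio}.
\end{proof}

\subsection*{Lotteries for Overlapping Coalitions}

The last lemma moves all rounding errors, along overlapping coalitions, to one player who can afford them.

\begin{lem}\label{lem:overlap}
For $k=1,\dots,K$, let $S_k$ be a coalition with at least two members, let $z^k\in\R^n$, and let $c_k\in(0,1)$.
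Suppose that $g_i=\sum_{k:\,i\in S_k}c_kz_i^k$ is nonnegative for all $i$ and positive for $i=r$.
Then there are independent signals $\xi_1,\dots,\xi_n$ and events $B_k$, not necessarily disjoint, such that $B_k$ is determined by $(\xi_i)_{i\in S_k}$ and
\[
D_i=\sum_{k:\ i\in S_k}z_i^k\Pr(B_k\mid\xi_i)
\]
is everywhere nonnegative for all $i$ and everywhere positive for $i=r$.
\end{lem}

\begin{proof}
Build a list of players, starting with $r$.
As long as possible, append an unlisted player $i$ for which there is an index $k$ such that $i\in S_k$, $z_i^k\neq0$, and $S_k$ contains a listed player.
Record one such index as $k(i)$.
Let $R$ be the final set of listed players, and put $B_k=\varnothing$ whenever $S_k\cap R=\varnothing$.
If $i\notin R$ belongs to an $S_k$ that meets $R$, then $z_i^k=0$.
Thus $D_i=0$ for $i\notin R$, however the other events are defined.

For each $k$ with $S_k\cap R\neq\varnothing$, let $h(k)$ be the earliest listed member of $S_k$.
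Every $i\in R\setminus\{r\}$ comes strictly after $h(k(i))$.
Let $M$ be a large integer.
Give player $h(k)$ a variable $U_k$ that is uniform on $[0,1)$, and give some other member of $S_k$ a variable $T_k$ that is uniform on $\{0,1/M,\dots,(M-1)/M\}$.
All these variables are independent.

Go through the list backward.
At player $j$, define, for each $k$ with $h(k)=j$,
\[
p_k=c_k-\sum_{i:\ k(i)=k}\frac{f_i}{z_i^k},\qquad
B_k=\{(U_k+T_k)\bmod1<p_k\},
\]
and then define
\[
f_j=\sum_{k:\ h(k)=j}z_j^k\bigl(\Pr(B_k\mid U_k)-c_k\bigr).
\]
We claim by induction that $f_j$ is a finitely valued function of player~$j$'s $U$-variables, has mean zero, and satisfies $|f_j|\leq\sum_k|z_j^k|/M$.
Choose $M$ in advance so that these bounds keep every $p_k$ in $[0,1]$.

The players $i$ appearing in $p_k$ come after $j$, so the claim is already known for them.
Hence $p_k$ is finitely valued with mean $c_k$, and $p_k,U_k,T_k$ are independent.
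Conditional on all variables other than $U_k$, the event $B_k$ has probability $p_k$.
So $\Pr(B_k)=c_k$, and $f_j$ has mean zero.
Conditional on $U_k$ and $p_k$, its probability is within $1/M$ of $p_k$.
So $|\Pr(B_k\mid U_k)-c_k|\leq1/M$, which gives the bound on $f_j$.
Finally, since $T_k$ and $p_k$ are finitely valued, $B_k$ depends on $U_k$ only through a finite partition of $[0,1)$ into half-open intervals.
This proves the claim.

Let $\xi_i$ record player~$i$'s $T$-variables and the partition cells of that player's $U$-variables.
These signals are independent, and $B_k$ is determined by $(\xi_i)_{i\in S_k}$.
For $i\in S_k\cap R$,
\[
\Pr(B_k\mid\xi_i)=
\begin{cases}
\Pr(B_k\mid U_k)&\text{if }i=h(k),\\
c_k-f_i/z_i^k&\text{if }i\neq r\text{ and }k=k(i),\\
c_k&\text{otherwise.}
\end{cases}
\]
Therefore $D_i=g_i+f_i-f_i=g_i$ for $i\in R\setminus\{r\}$, while $D_r=g_r+f_r$ is positive if $M$ is large enough.
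\end{proof}

\section{Proofs of the Main Results}\label{app:proofs}

We first relate the games of Example~\ref{ex:prize} to schedules.

\begin{lem}\label{lem:prize}
The game $\Gamma_n(\alpha,\beta)$ has the following properties.
\begin{enumerate}[label=\upshape(\alph*)]
\item For every mixed-strategy profile other than the three diagonal profiles, some diagonal profile pays every player strictly more.
\item If there is no $(\alpha,\beta)$-schedule of order $m$, the configuration of Example~\ref{ex:prize} is stable of order $m$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Under such a profile $\sigma$, let $r_k$ be the probability that everyone plays $a_k$.
The probability $r=1-r_0-r_1-r_2$ of miscoordination is positive.
Choose $k$ with $r_k$ largest.
For $l\neq k$, the probabilities of $(a_k,a_l,\dots,a_l)$ and $(a_l,a_k,\dots,a_k)$ have product $r_kr_l\geq r_l^2$, and hence sum at least $2r_l$.
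The four profiles arising in this way are distinct, so $r\geq2\sum_{l\neq k}r_l$.
All diagonal payoffs lie in $[2,4]$, and therefore
\[
\pi_i(\sigma)-\pi_i(a_k,\dots,a_k)\leq2\sum_{l\neq k}r_l-2r\leq-r<0.
\]

(b) Given an invasion of order at most $m$, take $\cS$ from Lemma~\ref{lem:leading}(a).
If $S\neq N$, some player is an incumbent and plays $a_0$.
All coordinates of $Z^S$ are then equal and nonpositive, so $Z^S\not\equiv0$ implies $\E[Z_i^S]<0$ for all $i$.
The inequalities of Lemma~\ref{lem:leading}(a) thus force $N\in\cS$, and hence $\cS=\{N\}$.

Let $\xi_i$ be the type of a mutant drawn from $\upsilon_i$.
Then $\E[Z_i^N\mid\xi_i]\geq0$ for all $i$.
Using (a), replace the profile played in each all-mutant match by a diagonal profile that pays everyone at least as much.
For $k=1,2$, let $B_k$ be the event that this profile is $(a_k,\dots,a_k)$.
The inequalities are preserved, and they now read as \eqref{eq:schedule}.
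If both events were empty, we would have $Z^N\leq0$ and $\E[Z^N]\geq0$, contrary to $Z^N\not\equiv0$.
So we have obtained a schedule of order $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bounds.}
Let $(\mu,b)$ be stable of order $m$ in a game with payoffs in $[0,1]$.
It is flat by Proposition~\ref{prop:flat}.
Put $\delta=\ell(\mu,b)$, and let $u\geq\pi^*$ attain this loss.
We may take $u\in P(\Fco)$.

Suppose that $n=2$ and, without loss of generality, $u_1-\pi_1^*=\delta$.
As a boundary point of the polygon $\Fco$, the vector $u$ equals $\lambda\pi(a^1)+(1-\lambda)\pi(a^2)$ for two action profiles and some $\lambda\in[0,1]$.
Round $\lambda$ up or down to a neighboring multiple $r/m$ of $1/m$, in a direction that does not lower player~$2$'s payoff.
Player~$1$'s payoff falls by at most $1/m$.
Let $\xi_1,\xi_2$ be independent and uniform modulo $m$.
Let $B_1$ be the event that $\xi_1+\xi_2$ lies in a fixed set of $r$ residues, and let $B_2$ be its complement.
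In Lemma~\ref{lem:handshake} we then have $D_2\geq0$ and $D_1\geq\delta-1/m$.
Stability implies $\delta\leq1/m$.

Suppose that $n\geq3$ and, without loss of generality, $u_3-\pi_3^*=\delta$.
Put $K=n+1$.
By Carath\'eodory's theorem, $u=\sum_{k=1}^Kc_k\pi(a^k)$ with $c_k>0$ and $\sum_kc_k=1$, where profiles may be repeated.
Take $C$ from Lemma~\ref{lem:gadget}, and put $M=\lfloor m/(2C^2)\rfloor-2$.
We claim that $\delta\leq C2^{1-M}$.
This is trivial if $M<1$, since $\delta\leq1$.
Otherwise, use the signals and events of Lemma~\ref{lem:gadget}, and let $\xi_i$ be constant for $i\geq4$.
Each signal has at most $m$ values.
In Lemma~\ref{lem:handshake} we obtain
\[
D_i=H_i\,(u_i-\pi_i^*)\geq0\quad(i=1,2),\qquad
D_i=\E[H_1]\,(u_i-\pi_i^*)\geq0\quad(i\geq4).
\]
Since $|\pi_3(a^k)-\pi_3^*|\leq1$, we also have $D_3\geq H_3\,(\delta-C2^{1-M})$.
Stability now proves the claim.
As $M>m/(2C^2)-3$, it follows that $\delta\leq16C\cdot2^{-m/(2C^2)}$.

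\smallskip
\emph{Lower bounds.}
Divide the payoffs of $\Gamma_n(\alpha,\beta)$ by $4$, which does not affect stability.
By \eqref{eq:prizegain}, the configuration of Example~\ref{ex:prize} then has loss at least $(\beta-\alpha)/(4+4\beta)$.
By Lemma~\ref{lem:prize}(b), it is stable of order $m$ in both cases of Lemma~\ref{lem:noschedule}.
In case (a), letting $\alpha\to0$ gives $L_2(m)\geq1/(4m+4)$.
Case (b) gives
\[
L_n(m)\geq\frac{\eta\beta}{8}=\frac{n^{-nm/2}}{48\,n^2m^{n+1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:frontier} and~\ref{cor:nocollapse}]
A positive affine change of material payoffs affects neither stability nor Pareto efficiency, so we may assume that they lie in $[0,1]$.
An infinite-order stable configuration is flat and has loss at most $L_n(m)$ for every $m$.
Its loss is therefore zero, which proves Corollary~\ref{cor:frontier}.
For Corollary~\ref{cor:nocollapse}, take $\Gamma_n(\alpha,\beta)$ with the parameters of Lemma~\ref{lem:noschedule}(b).
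The profile $(a_0,\dots,a_0)$ is stable of order $m$ by Lemma~\ref{lem:prize}(b), and its payoff is not in $P(\Fco)$ by \eqref{eq:prizegain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
(i) By Proposition~\ref{prop:flat}, it suffices to construct an invasion of a flat configuration that has a plan with $g\geq0$ and $g_r>0$ for some $r$.
Let $\cS$ be the plan's level family, with weights $w$.

Suppose first that $\{r\}\in\cS$.
No other member of $\cS$ contains $r$.
So there are incumbents $\theta_{-r}$ and a profile $\sigma$ at which they best reply, with $\pi_r(\sigma)>\pi_r^*$.
Let one indifferent type enter population~$r$.
Let $\sigma$ be played when it meets $\theta_{-r}$, and let it be treated as a fixed incumbent in all other matches.
This is an invasion.

Otherwise, delete all singletons from $\cS$.
This sets the gains of their members to zero and leaves the other gains unchanged.
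Expand each remaining vector of the plan as a convex combination, and omit terms with coefficient zero.
We obtain triples $(S_k,\theta^k_{-S_k},\sigma^k)$, $k=1,\dots,K$, in which $|S_k|\geq2$, $w(S_k)=1$, and the incumbents $\theta^k_{-S_k}$ best reply at $\sigma^k$.
Put
\[
z^k=\mu(\theta^k_{-S_k})\bigl(\pi(\sigma^k)-\pi^*\bigr).
\]
After multiplying the gain by a small positive number, we have $g_i=\sum_{k:\,i\in S_k}c_kz_i^k$ with all $c_k\in(0,1)$.
Take $\xi_i$, $B_k$, and $D_i$ from Lemma~\ref{lem:overlap}.

Let indifferent mutants enter every population.
A mutant type in population~$i$ is indexed by three independent components: a \emph{mask} distributed as $\mu_i$, a \emph{tag} uniform modulo $K$, and the signal $\xi_i$.
The mask of an incumbent is its own type.
In a match, let $F_k$ be the event that
\begin{itemize}
\item all members of $S_k$ are mutants, and their signals lie in $B_k$;
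\item the masks of the players outside $S_k$ are $\theta^k_{-S_k}$; and
\item the tags of all mutants in the match add up to $k$ modulo $K$.
\end{itemize}
The events $F_k$ are disjoint.
On $F_k$, let $\sigma^k$ be played.
If no $F_k$ occurs, let $b$ be applied to the profile of masks.
This is a focal equilibrium.

Compare a mutant of population~$i$ with the incumbent whose type is its mask.
By flatness, each earns $\pi_i^*+\sum_k\Pr(F_k)(\pi_i(\sigma^k)-\pi_i^*)$, with probabilities conditional on its own type.
Since $|S_k|\geq2$, the first condition guarantees a mutant opponent, whose tag is uniform.
So, given the first two conditions, the third has probability $1/K$.
Also, an opponent's mask has distribution $\mu_j$ whether or not that opponent is a mutant.
If $i\notin S_k$, then $\Pr(F_k)$ is therefore the same for the mutant and the incumbent.
If $i\in S_k$, it is zero for the incumbent and
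\[
\frac1K\,\mu(\theta^k_{-S_k})\Pr(B_k\mid\xi_i)\prod_{j\in S_k\setminus\{i\}}\varepsilon_j
\]
for the mutant.
With $\varepsilon_j=\tau^{w_j}$, the mutant's advantage is exactly $\tau D_i/(K\varepsilon_i)$.
This is nonnegative for all $i$ and positive for $i=r$.
Hence \ref{I1} and \ref{I2} hold for every $\tau\in(0,1)$.

\smallskip
(ii) Suppose that a flat configuration has an invasion.
Take $\cS$ and $\gamma_S$ from Lemma~\ref{lem:leading}(b), and put
\[
y(S,\theta_{-S})=\gamma_S\,\mu(\theta_{-S})\,\E[Z^S\mid\wh\theta_{-S}=\theta_{-S}].
\]
This vector belongs to $V(S,\theta_{-S})$, because that set is convex and contains both $0$ and the conditional expectation.
The resulting plan has $g\geq0$, and its vectors are not all zero.
So the configuration is not strictly protected.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
Take the monomorphic configuration in which each $a_i^*$ is strictly dominant, and consider a plan $(y(S))_{S\in\cS}$ with $g\geq0$.
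If $\cS=\{N\}$, then $y(N)=g=0$ because $\pi(a^*)\in P(\Fco)$.
Otherwise, each $y(S)$ is a convex combination of the vectors $\pi(a_S,a^*_{-S})-\pi(a^*)$.
Hence $\sum_{i\in S}\lambda_iy_i(S)\leq0$, with equality only if $y(S)=0$.
These sums add up to $\sum_i\lambda_ig_i\geq0$, so every $y(S)$ is zero.
Theorem~\ref{thm:criterion}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Fix a pure profile $a^*$.
Let $\mathcal W$, respectively $\mathcal W'$, be the set of payoff functions for which some monomorphic configuration with outcome $a^*$ is weakly, respectively strictly, protected.
There are finitely many level families, and by Carath\'eodory's theorem each convex combination needs at most $n+1$ terms.
Both sets are therefore defined by first-order formulas over the reals, and are semialgebraic by the Tarski--Seidenberg theorem.

If $\pi\in\mathcal W'$, then $a^*$ is infinite-order stable by Theorem~\ref{thm:criterion}(ii).
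If $a^*$ is the outcome of an infinite-order stable configuration, select one incumbent from each population.
Every plan of the resulting monomorphic configuration extends by zeros to a plan of the original one.
So $\pi\in\mathcal W$ by Theorem~\ref{thm:criterion}(i).
The asserted equivalence for $a^*$ can thus fail only on $\mathcal W\setminus\mathcal W'$.

Let $\pi\in\mathcal W$, and fix a weakly protected monomorphic configuration with outcome $a^*$.
For $\delta>0$, obtain $\pi^\delta$ by adding $\delta$ to every player's material payoff at $a^*$.
Preferences and best replies are unchanged.
Each vector of a plan for $\pi^\delta$ has the form
\[
\pi(\varphi_S)-\pi(a^*)-\delta\bigl(1-\varphi_S(a^*)\bigr)(1,\dots,1),
\]
where the correlated strategy $\varphi_S$ is a mixture of profiles at which the players outside $S$ best reply.
Suppose that this plan has nonnegative gain.
Then the vectors $\pi(\varphi_S)-\pi(a^*)$ form a plan for $\pi$ with
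\[
g_i\geq\delta\sum_{S\in\cS:\ i\in S}\bigl(1-\varphi_S(a^*)\bigr)\geq0.
\]
Weak protection forces $\varphi_S(a^*)=1$ for all $S\in\cS$, so the plan for $\pi^\delta$ is zero.
Thus $\pi^\delta\in\mathcal W'$ for every $\delta>0$.

Consequently, $\mathcal W\setminus\mathcal W'$ meets each line in the direction of this perturbation in at most one point.
It is null by Fubini's theorem.
Being semialgebraic, it has less than full dimension, and so does its closure.
Take the union of these closures over the finitely many $a^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The incumbent of population~$3$ has $z=0$ as a best reply if and only if $(1-t)\sigma_1(a_3)=t\sigma_1(a_2)$.
This means that $\sigma_1$ is a mixture of $a_0$, $a_1$, and $\bar a=(1-t)a_2+ta_3$.
When player~$1$ is restricted to these three strategies and $z=0$, players $1$ and $2$ face the game $\Gamma_2(t,t)$.
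We first show that $(\mu^t,b^t)$ has an invasion of order at most $m$ if and only if there is a two-player $(t,t)$-schedule of order $m$.

Given a schedule, let indifferent types indexed by $\xi_1$ and $\xi_2$ enter the first two populations, and let one indifferent type enter the third.
When two mutants meet the incumbent of population~$3$, let $(a_1,a_1,0)$ be played on $B_1$ and $(\bar a,a_2,0)$ on $B_2$.
In all other cases, let $(a_0,a_0,0)$ be played.
This is a focal equilibrium.
In the first two populations, incumbents earn $3$ and mutants earn at least $3$.
In the third, the mutant earns $1$ and the incumbent earns $1-\varepsilon_1\varepsilon_2\Pr(B_1\cup B_2)<1$.
So this is an invasion.

Conversely, given an invasion of order at most $m$, take $\cS$ from Lemma~\ref{lem:leading}(a).
Player~$3$ earns less than $1$ at every profile other than $(a_0,a_0,0)$.
Hence $\E[Z_3^S]<0$ for all $S\in\cS$, and no member of $\cS$ contains $3$.
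Nor is $\{i\}\in\cS$ for $i\in\{1,2\}$, because $Z_i^{\{i\}}=3Z_3^{\{i\}}$ and no other member could contain $i$.
Thus $\cS=\{\{1,2\}\}$.

In a match of two mutants with the incumbent of population~$3$, the mutants' payoff pair is $\sigma_3(0)$ times the payoff pair of a mixed profile of $\Gamma_2(t,t)$.
If $\sigma_3(0)=1$ and this profile is diagonal, assign it to the match.
Otherwise, use Lemma~\ref{lem:prize}(a) and the positivity of diagonal payoffs to assign a diagonal profile that pays both mutants strictly more.
Let $B_k$ be the event that $(a_k,a_k)$ is assigned.
Lemma~\ref{lem:leading}(a) yields \eqref{eq:schedule}.
If $B_1$ and $B_2$ were both empty, then $Z_1^{\{1,2\}}$ would be negative whenever $(a_0,a_0,0)$ is not played.
This is impossible, since $Z^{\{1,2\}}\not\equiv0$ and $\E[Z_1^{\{1,2\}}]\geq0$.
The equivalence is proved.

If $t=r/s$ with positive integers $r$ and $s$, take $\xi_1,\xi_2$ independent and uniform modulo $r+s$.
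Let $B_1$ be the event that their sum lies in a fixed set of $r$ residues, and let $B_2$ be its complement.
This is a $(t,t)$-schedule of order $r+s$.
Together with Lemma~\ref{lem:noschedule}(a), it proves (i) and the first half of (ii).

Now let $t$ be transcendental, and suppose that a $(t,t)$-schedule exists.
By \eqref{eq:ratio}, all inequalities in \eqref{eq:schedule} are equalities.
Let $p$ and $q$ be the probability vectors of $\xi_1$ and $\xi_2$.
Let $W_k$ be the zero-one matrix of $B_k$, and put $W(x)=W_1-xW_2$.
Then $W(t)q=0$ and $p^{\mathsf T}W(t)=0$.
Evaluation at $t$ is a field isomorphism from $\mathbb Q(x)$ to $\mathbb Q(t)$.
So a basis of the kernel of $W(x)$ over $\mathbb Q(x)$ evaluates to a basis of the real kernel of $W(t)$.
Taking a real linear combination, we find a vector $q(x)$ of real rational functions, regular at $t$, with $q(t)=q$ and $W(x)q(x)=0$ identically.
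Differentiating at $t$ gives $W_2q=W(t)q'(t)$.
Hence $\Pr(B_2)=p^{\mathsf T}W_2q=0$, a contradiction.
This completes (ii).

For (iii), consider a plan $(y(S))_{S\in\cS}$ with $g\geq0$.
Each vector satisfies $y_3(S)\leq0$, with equality only if $y(S)=0$.
So all coalitions containing $3$ have zero vectors.
For the other coalitions, we have $y_i(\{i\})\leq0$ and $y_1(\{1,2\})+y_2(\{1,2\})\leq0$.
Thus $g_1+g_2\leq0$, and $g=0$.
The configuration is therefore weakly protected.
On the other hand, mixing $(a_1,a_1,0)$ and $(\bar a,a_2,0)$ with odds $t:1$ gives a plan on $\{\{1,2\}\}$ with the nonzero vector $(0,0,-1)$ and gain zero.
So it is not strictly protected.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aumann and Maschler(1995)]{AM}
R.~J. Aumann and M.~B. Maschler, with the collaboration of R.~E. Stearns.
\emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem[Dekel et~al.(2007)]{DEY}
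E.~Dekel, J.~C. Ely, and O.~Yilankaya.
Evolution of preferences.
\emph{Review of Economic Studies}, 74:685--704, 2007.

\bibitem[Ghatak et~al.(2012)]{GRS}
A.~Ghatak, K.~S. Mallikarjuna Rao, and A.~J. Shaiju.
Evolutionary stability against multiple mutations.
\emph{Dynamic Games and Applications}, 2, 2012. arXiv:1201.2467.

\bibitem[G\"uth and Yaari(1992)]{GY}
W.~G\"uth and M.~E. Yaari.
Explaining reciprocal behavior in simple strategic games: An evolutionary approach.
In U.~Witt, editor, \emph{Explaining Process and Change}, pages 23--34. University of Michigan Press, 1992.

\bibitem[Heller and Mohlin(2019)]{HM}
Y.~Heller and E.~Mohlin.
Coevolution of deception and preferences: Darwin and Nash meet Machiavelli.
\emph{Games and Economic Behavior}, 113:223--247, 2019.

\bibitem[Herold and Kuzmics(2009)]{HK}
F.~Herold and C.~Kuzmics.
Evolutionary stability of discrimination under observability.
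\emph{Games and Economic Behavior}, 67:542--551, 2009.

\bibitem[Kopp and Wiltshire-Gordon(2010)]{KW}
G.~S. Kopp and J.~D. Wiltshire-Gordon.
Robust coin flipping. arXiv:1009.4188, 2010.

\bibitem[Puccetti et~al.(2017)]{PRWW}
G.~Puccetti, P.~Rigo, B.~Wang, and R.~Wang.
Centers of probability measures without the mean. arXiv:1704.02660, 2017.

\bibitem[Robson(1990)]{Robson}
A.~J. Robson.
Efficiency in evolutionary games: Darwin, Nash and the secret handshake.
\emph{Journal of Theoretical Biology}, 144:379--396, 1990.

\bibitem[Rockafellar(1969)]{Rock}
R.~T. Rockafellar.
The elementary vectors of a subspace of $R^N$.
In R.~C. Bose and T.~A. Dowling, editors, \emph{Combinatorial Mathematics and Its Applications}, pages 104--127. University of North Carolina Press, 1969.

\bibitem[Simons(1977)]{Simons}
G.~Simons.
An unexpected expectation.
\emph{Annals of Probability}, 5:157--158, 1977.

\bibitem[Tu and Juang(2018)]{TJ}
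Y.-S. Tu and W.-T. Juang.
Evolutionarily stable preferences against multiple mutations in multi-player games.
arXiv:1810.12660, first posted 2018. Statement numbers refer to the revised version.

\bibitem[Tu and Juang(2024)]{TJ24}
Y.-S. Tu and W.-T. Juang.
Evolution of preferences in multiple populations.
\emph{International Journal of Game Theory}, 53:211--259, 2024.

\end{thebibliography}

\end{document}
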